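# Beyond exact inputs: The order of robust reduced models on quadratic manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment matching on a quadratic manifold reproduces, with $r$ states, the steady-state response of a linear system to the inputs of a quadratic signal generator of order $r$. We ask how many states are needed when the input is only close to a generated one. Call a reduced model robust if, after a transient, its state error is bounded by the input mismatch times a constant that does not depend on the signal amplitude. We consider stable single-input systems, sinusoidal generators of even order $r\notin\{6,10,12,14\}$, and manifolds satisfying a nondegeneracy condition. We prove that the least order of a robust model, among all nonlinear models, lies between $E(r)$ and $\min\{2r,E(r)+3\}$, where $E(r)$ is the embedding dimension of real projective $r$-space. This order is $2r-O(\log r)$, and it is exactly $2r$ when $r$ is a power of two. With fewer than $E(r)$ states, the error constant grows at least linearly with the amplitude. This rate is sharp for orders at least $r$ and nonresonant frequencies. In contrast, a class of monotone generators of odd degree admits robust models of order $r$.

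**Keywords:** Quadratic manifolds; Nonlinear moment matching; Input-to-state stability; Minimal order; Projective space

## 1 Introduction

Model order reduction replaces a large full-order model (FOM) by a reduced-order model (ROM) with few states. When linear subspaces are too restrictive, the state can be approximated on a quadratic manifold, usually fitted to snapshots [4, 14]. Moment matching [2] starts from a different requirement: the ROM must reproduce the steady-state response to every input produced by a chosen signal generator. Recent work studies the numerical solution [12] and the non-uniqueness [22] of the underlying invariance equation.

Padhi and Gugercin [21] connected the two approaches. They showed that a linear system driven by an order-$r$ generator with quadratic output has an exactly quadratic invariant manifold. Projection onto it gives a ROM with $r$ states that matches a moment for which a linear ROM needs about $r^2/2$ states. Their guarantee concerns inputs that come exactly from the generator.

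For linear generators, inexact inputs require no additional states. Shakib, Khalil and Postoyan [24, Theorem 3 and Corollary 6] give a model of order $r$ whose state error is bounded by a transient plus a constant times the distance from the input to the generated class. In approximation theory, bounds of this type are called instance optimal [8]. We ask: *how many states does the same bound require on a quadratic manifold?*

Existing results leave a wide range. Immersing the generator into a linear system takes up to $r(r+1)/2$ extra states [5]. Observers of Kazantzis–Kravaris/Luenberger (KKL) type [18, 1] need only $2r+1$ states on compact sets [7], with estimates that depend on the set. From below, the obstructions for continuous encoders [11, 17] give only $r$, because the manifold is diffeomorphic to $\mathbb R^r$. The closest lower bound is in generalized phase retrieval, where Wang and Xu [26] use Hopf's link between bilinear maps and projective embeddings [16]. That argument concerns quadratic measurements, which here corresponds to a linear state equation. A nonlinear ROM supplies no bilinear map.

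We show that projective space nevertheless governs all ROMs. At a large amplitude $R$, the generator states $\omega$ and $-\omega$ produce signals of size $R^2$ that differ by only $O(R)$. Input errors of relative size $1/R$ therefore join antipodal boundary points of an $r$-ball, and a ball with these points identified is $\mathbb{RP}^r$. For stable single-input systems and sinusoidal generators, our contributions are as follows.

- For nondegenerate manifolds (Definition 3.2) and even $r\notin\{6,10,12,14\}$, we prove that every ROM with fewer than $E(r)$ states amplifies input mismatch by a factor at least proportional to $R$. This covers the ROM of [21] for every left projection basis.
- Under the same nondegeneracy condition, we construct robust ROMs of orders $2r$ and $E(r)+3$. Together with the lower bound, this determines the least order to within three states, and exactly for powers of two (Theorem 4.7).
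- We show that the obstruction depends on the degree. Adding a cubic term to the generator used in the experiments of [21] brings the robust order back to $r$ (Theorem 5.2).

Section 2 collects background, and Section 3 defines robust reduced systems. Section 4 proves the lower and upper bounds. Section 5 treats particular generators, including those of [21].

## 2 Background

We first fix notation, then recall the quadratic invariant manifold and the topological results that we use.

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|\cdot\|_\infty$ for the supremum over $t\ge0$. We set $\omega^{(2)}=\omega\otimes\omega$ and $S\oplus S=S\otimes I+I\otimes S$. The unit sphere in $\mathbb R^{k+1}$ is $\mathbb S^k$, and $[v]$ is the line through $v$. The *mean* of a trigonometric polynomial is its constant term.

### 2.2 Signal generators and the quadratic manifold

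The FOM is
$$\dot x=Ax+Bu,\qquad x(0)=0,\tag{1}$$
where $A\in\mathbb R^{n\times n}$ is Hurwitz and $u$ is scalar. For even $r$ and distinct positive frequencies $\mu_1,\dots,\mu_{r/2}$, let
$$S=\operatorname{blkdiag}\begin{bmatrix}0&\mu_j\\-\mu_j&0\end{bmatrix},\qquad \ell(\omega)=L_1\omega+L_2\omega^{(2)},\qquad u_\omega(t)=\ell(e^{St}\omega).\tag{2}$$
The signals $u_\omega$ are the *generated inputs*. Without changing $\ell$, we assume $L_2(a\otimes b)=L_2(b\otimes a)$. Let $\Lambda$ be the set of eigenvalues of $S$ and of $S\oplus S$, and let $N=|\Lambda|$. Then $N\le r^2/2+r+1$, with equality for generic frequencies.

By [21, Theorem 4.1], the invariant manifold is parameterized by $\Pi(\omega)=V_1\omega+V_2\omega^{(2)}$, where
$$V_1S-AV_1=BL_1,\qquad V_2(S\oplus S)-AV_2=BL_2.\tag{3}$$
Put $w_{\tau,a,b}(t)=\tau L_1e^{St}b+L_2(e^{St}a\otimes e^{St}b)$. The integral form of (3) is
$$\tau V_1b+V_2(a\otimes b)=\int_0^\infty e^{As}B\,w_{\tau,a,b}(-s)\,ds.\tag{4}$$
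In particular, $V_2(a\otimes b)=V_2(b\otimes a)$. With $\gamma_0=\int_0^\infty|e^{As}B|\,ds$, variation of constants gives, for every $\omega$,
$$|x(t)-\Pi(e^{St}\omega)|\le|e^{At}\Pi(\omega)|+\gamma_0\|u-u_\omega\|_\infty.\tag{5}$$

### 2.3 Embeddings of projective space

Let $E(r)$ be the least $k$ such that $\mathbb{RP}^r$ embeds smoothly in $\mathbb R^k$. Let $\mathcal D_r$ be the space of ordered pairs of distinct points of $\mathbb{RP}^r$. A map $\mathcal D_r\to\mathbb S^{k-1}$ is *equivariant* if exchanging the two points changes its sign. We use three known facts.

**(T1)** If $r>15$ or $r\in\{2,4,8\}$, a continuous equivariant map $\mathcal D_r\to\mathbb S^{k-1}$ exists only if $k\ge E(r)$. This is [15, Theorems 1.3 and 1.4], which rest on Haefliger's embedding theorem.

**(T2)** We have $E(r)\ge r+2$ for $r\ge2$ [16], and $E(r)=2r$ when $r$ is a power of two [20, §11].

**(T3)** If $\alpha(m)$ is the number of ones in the binary expansion of $m\ge1$, then $\mathbb{RP}^{2(m+\alpha(m)-1)}$ does not immerse in $\mathbb R^{4m-2\alpha(m)}$ [10].

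For even $r$, take $l=\lfloor\log_2r\rfloor$ and $m=r/2-l+1$ in (T3). Then $\alpha(m)\le l$, and therefore
$$E(r)\ge2r-6\log_2r+5.\tag{6}$$
The difference $2r-E(r)$ is known to be unbounded [25].

## 3 Defining robust reduced systems

A *ROM of order $k$* is a system
$$\dot z=f(z,u),\qquad z(0)=z_0\in\mathbb R^k,\qquad\hat x=D(z),\tag{7}$$
where $f$ is locally Lipschitz on an open set and the decoder $D$ is an arbitrary map into $\mathbb R^n$. This includes the ROM of [21] on the set where its mass matrix is invertible, with $D=\Pi$. As in [24] and the reconstruction experiments of [21], we measure the error in the state. One state equation then serves every output matrix.

**Definition 3.1 (Gain and robustness).** The ROM has *gain $\gamma$ at amplitude $R>0$* if there is a function $\beta$ with $\beta(t)\to0$ as $t\to\infty$ such that, for every bounded continuous input $u$, the solution of (7) exists for all $t\geq 0$ and
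$$|x(t)-\hat x(t)|\le\beta(t)+\gamma\min_{|\omega|\le R}\|u-u_\omega\|_\infty.\tag{8}$$
It is *robust* if one finite $\gamma$ works at every amplitude, with $\beta$ allowed to depend on $R$.

For $u=u_\omega$, (8) says that the ROM converges to the matched steady state. We write $\Gamma_k(R)$ for the infimum of the gains at amplitude $R$ over all ROMs of order $k$, including those designed for that particular $R$. Since idle states can be appended, $\Gamma_k(R)$ is nonincreasing in $k$.

After rescaling, amplitude $R$ for $(L_1,L_2)$ is the same problem as amplitude $1$ for $(L_1,RL_2)$. Thus $R$ measures the strength of the quadratic term relative to the linear one.

**Definition 3.2 (Nondegeneracy).** The manifold is *nondegenerate* if
$$\tau V_1b+V_2(a\otimes b)\ne0\quad\text{for all nonzero }(\tau,a)\in\mathbb C^{1+r}\text{ and all nonzero }b\in\mathbb C^r.$$
In that case $\sigma>0$ denotes the least norm of this vector over $(\tau,a)\in\mathbb S^r$ and $b\in\mathbb S^{r-1}$.

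By (4), nondegeneracy implies that none of the corresponding signals $w_{\tau,a,b}$ vanishes identically. In particular, $(L_1,S)$ is observable. Proposition 5.1 verifies the condition for the generators used in [21], and for generic ones, whenever (1) has at least $N$ controllable states.

> In the next section we determine, to within three, the least order of a robust ROM.

## 4 The least order of a robust ROM

Throughout this section the manifold is assumed nondegenerate. We first prove the lower bound, then construct three ROMs, and finally combine these results in Theorem 4.7.

### 4.1 A topological obstruction

The following lemma contains all the topology in the lower bound. Its second step adapts the construction of Berrick, Feder and Gitler [6]. We combine it with an equivariant suspension argument in the manner of Conner and Floyd [9], which saves the one dimension lost in [6]; compare [15, §4.2].

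**Lemma 4.1.** *Let $k>r\ge2$. Suppose $g:\mathbb S^r\times\mathbb S^{r-1}\to\mathbb R^k\setminus\{0\}$ is continuous, odd in each argument, and satisfies $g((0,a),b)=g((0,b),a)$. Then there is a continuous equivariant map $\mathcal D_r\to\mathbb S^{k-1}$.*

*Proof. Step 1: extension.* Let $X=\{(p,q)\in\mathbb S^r\times\mathbb S^r:p_0q_0=0\}$, where the index $0$ denotes the first coordinate. Define $g_1$ on $X$ by
$$g_1(p,(0,b))=g_1((0,b),p)=g(p,b).$$
The symmetry hypothesis makes this consistent. Extend $g_1$ continuously to $\mathbb S^r\times\mathbb S^r$ by Tietze's theorem, and replace the extension by
$$\tfrac18\sum_{s,s'=\pm1}ss'\,[\,g_1(sp,s'q)+g_1(s'q,sp)\,].$$
This leaves it unchanged on $X$. Hence $(p_0q_0,\,g_1(p,q))$ never vanishes. Its normalization $G:\mathbb S^r\times\mathbb S^r\to\mathbb S^k$ is symmetric and odd in each argument.

*Step 2: desuspension.* Let $K$ be the space of ordered pairs of orthogonal lines in $\mathbb R^{r+1}$. It is a closed manifold of dimension $2r-1$, on which exchange acts freely. For orthonormal $v,w$, consider the path
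$$H_{v,w}(s)=G(v\cos s+w\sin s,\ v\cos s-w\sin s),\qquad0\le s\le\pi/2.$$
By the symmetries of $G$, it depends only on $([v],[w])$, runs from $G(v,v)$ to $-G(w,w)$, and satisfies $H_{w,v}(s)=-H_{v,w}(\pi/2-s)$.

Since $k>r$, the map $[v]\mapsto G(v,v)$ is null-homotopic. So there are paths $c_{[v]}$ from the north pole of $\mathbb S^k$ to $G(v,v)$ that depend continuously on $[v]$. Concatenate $c_{[v]}$, $H_{v,w}$ and the reverse of $-c_{[w]}$, giving each equal time. This defines a continuous map from $K$ to the space $\Omega$ of paths from the north pole to the south pole. The map is equivariant for the involution of $\Omega$ that negates and reverses a path.

The meridians form an invariant copy of $\mathbb S^{k-1}$ in $\Omega$, on which this involution is antipodal. By Freudenthal's suspension theorem, $\pi_i(\Omega,\mathbb S^{k-1})=0$ for $i\le2k-3$. Moreover, $\dim K=2r-1\le2k-3$.

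Lift a cell decomposition of the quotient to $K$. Proceeding by induction on skeleta, push one cell of each exchanged pair into $\mathbb S^{k-1}$ relative to its boundary, move the other by symmetry, and extend the homotopy equivariantly. The result is an equivariant map $K\to\mathbb S^{k-1}$.

*Step 3: distinct lines.* For unit vectors with $[v]\ne[w]$, the matrix $vv^\top-ww^\top$ has exactly one positive and one negative eigenvalue. The two eigenlines define a continuous map $\mathcal D_r\to K$ that commutes with exchange. Compose it with the map from Step 2. ∎

We apply the lemma to the difference between the ROM states reached under two inputs.

**Theorem 4.2.** *If $k<r$, then $\Gamma_k(R)=\infty$. If $r\notin\{6,10,12,14\}$ and $k<E(r)$, then for every $R>0$,*
$$\Gamma_k(R)\ge\frac{\sigma R}{2\|L_1\|}.$$

*Proof.* Let a ROM of order $k$ have gain $\gamma$ at amplitude $R$. For $|v|\le R$ and $|\tau|\le1$, apply the input
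$$w_{\tau,v,v}(t)=\tau L_1e^{St}v+L_2(e^{St}v)^{(2)},$$
and let $Z(v,\tau)$ be the ROM state at a time $T$. The map $Z$ is continuous. It satisfies $Z(-v,-\tau)=Z(v,\tau)$, because these two inputs coincide.

The input lies within $(1-|\tau|)\|L_1\|R$ of $u_v$ or $u_{-v}$. With $\Pi_\tau(v)=\tau V_1v+V_2v^{(2)}$, the FOM state is $x(T)=\Pi_\tau(e^{ST}v)-e^{AT}\Pi_\tau(v)$. Thus (8) gives
$$|D(Z(v,\tau))-\Pi_\tau(e^{ST}v)|\le\beta_1(T)+\gamma(1-|\tau|)\|L_1\|R,\tag{9}$$
where $\beta_1$ does not depend on $(v,\tau)$ and $\beta_1(T)\to0$.

If $k<r$, the Borsuk–Ulam theorem gives a $v$ with $|v|=R$ and $Z(v,1)=Z(-v,1)$. Then (9) yields $2\sigma R\le|2V_1e^{ST}v|\le2\beta_1(T)$, which fails for large $T$.

For the second claim, append idle states so that $k=E(r)-1$. By (T2), $k>r$. Suppose that $\sigma R>2\gamma\|L_1\|$. For $(\tau,a)\in\mathbb S^r$ and $b\in\mathbb S^{r-1}$, define
$$v_\pm=\tfrac R2(a\pm b),\qquad g((\tau,a),b)=Z(v_+,\tau)-Z(v_-,\tau).$$
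Replacing $b$ by $-b$ exchanges the two terms. So does replacing $(\tau,a)$ by $(-\tau,-a)$, by the symmetry of $Z$. When $\tau=0$, exchanging $a$ and $b$ fixes $v_+$ and negates $v_-$, which leaves $g$ unchanged. Hence $g$ has the symmetries required in Lemma 4.1.

It remains to show that $g$ has no zero. Put $\rho=(\tau^2+R^2|a|^2)^{1/2}\ge\min\{1,R\}$. Since $e^{ST}$ is orthogonal,
$$|\Pi_\tau(e^{ST}v_+)-\Pi_\tau(e^{ST}v_-)|=R\,\big|\tau V_1e^{ST}b+V_2(Re^{ST}a\otimes e^{ST}b)\big|\ge\sigma R\rho.$$
Also $(1-|\tau|)R\le R|a|^2\le\rho$. At a zero of $g$, (9) would therefore give
$$(\sigma R-2\gamma\|L_1\|)\min\{1,R\}\le2\beta_1(T).$$
This is impossible for large $T$. Lemma 4.1 and (T1) then give $k\ge E(r)$, a contradiction. ∎

*Remark.* The proof uses only that the state at time $T$ depends continuously on the input. It therefore also covers time-varying ROMs, and initial states chosen continuously from the input. The only perturbations it needs are rescalings of the linear part of a generated signal.

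### 4.2 A robust ROM of order $2r$

Our first construction is a KKL observer [18, 1] for the generator. We analyze it with a dimension count of the kind used in phase retrieval [3, 26]. Let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_{2r})$ with $\theta_j>0$, and let $\mathbf 1$ be the vector of ones. Define $F(\omega)=T_1\omega+T_2\omega^{(2)}$ by
$$T_1S+\Theta T_1=\mathbf 1L_1,\qquad T_2(S\oplus S)+\Theta T_2=\mathbf 1L_2.\tag{10}$$

**Theorem 4.3.** *For almost every $\theta\in(0,\infty)^{2r}$, the ROM*
$$\dot z=-\Theta z+\mathbf 1u,\qquad z(0)=0,\qquad\hat x=\Pi(\hat\omega(z)),\qquad\hat\omega(z)\in\operatorname*{argmin}_\omega|z-F(\omega)|,\tag{11}$$
*is robust.*

*Proof.* As in (4), the $j$th entry of $\tau T_1b+T_2(a\otimes b)$ is $\int_0^\infty e^{-\theta_js}w_{\tau,a,b}(-s)\,ds$. Fix $((\tau,a),b)\in\mathbb S^r\times\mathbb S^{r-1}$. Since $w_{\tau,a,b}\not\equiv0$, this entry is a nonzero rational function of $\theta_j$ and has finitely many zeros.

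The semialgebraic set of triples $((\tau,a),b,\theta)$ at which all $2r$ entries vanish thus has finite fibers over $\mathbb S^r\times\mathbb S^{r-1}$. Its dimension is at most $2r-1$, so its projection to $(0,\infty)^{2r}$ has measure zero. For $\theta$ outside this projection, compactness and homogeneity give a $\kappa$ such that
$$|\tau V_1b+V_2(a\otimes b)|\le\kappa\,|\tau T_1b+T_2(a\otimes b)|\qquad\text{for all real }\tau,a,b.$$
Taking $\tau=1$, $a=\omega+\omega'$ and $b=\omega-\omega'$ gives
$$\sigma|\omega-\omega'|\le|\Pi(\omega)-\Pi(\omega')|\le\kappa|F(\omega)-F(\omega')|.\tag{12}$$
Hence $F$ is proper, and a minimizer $\hat\omega(z)$ exists. For every $\omega$ it satisfies $|F(\hat\omega(z))-F(\omega)|\le2|z-F(\omega)|$, so
$$|\hat x(t)-\Pi(e^{St}\omega)|\le2\kappa\,|z(t)-F(e^{St}\omega)|.$$
Applying (5) to both (1) and the state equation in (11) proves (8) with $\gamma=\gamma_0+2\kappa\sqrt{2r}/\min_j\theta_j$. ∎

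By (12) and Kirszbraun's extension theorem, the decoder can instead be chosen globally Lipschitz. The construction is summarized below.

> **Algorithm 1: Robust moment matching with $2r$ states**
>
> 1. Solve (3) for $V_1$ and $V_2$.
> 2. Draw $\theta$ from any probability density on $(0,\infty)^{2r}$.
> 3. Solve (10) for $T_1$ and $T_2$.
> 4. Integrate the $2r$ scalar equations in (11), and decode whenever a state is required.

### 4.3 Sharpness of the lower bound

We now show that Theorem 4.2 has the correct growth in $R$ for nonresonant frequencies, and the correct threshold in $k$ up to three states. Both constructions use a global form of the classical averaging argument [19, Chapter 10].

**Lemma 4.4.** *Let $h(t,v)$ be continuous, and globally Lipschitz in $v$ uniformly in $t\ge0$. Suppose that for some $T>0$, each map*
$$v\mapsto v-\frac1T\int_{jT}^{(j+1)T}h(t,v)\,dt,\qquad j=0,1,\dots,$$
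*is $\frac12$-Lipschitz. Then there is an $\varepsilon>0$ such that, for every $v_*$ and every bounded continuous $\xi$, the solutions of $\dot v=\varepsilon[h(t,v_*)-h(t,v)+\xi(t)]$ satisfy*
$$|v(t)-v_*|\le2e^{-\varepsilon t/4}|v(0)-v_*|+11\|\xi\|_\infty.$$
*The hypotheses hold if $h(t,v)-v$ is a finite sum of terms $e^{i\nu t}h_\nu(v)$ with real $\nu\ne0$ and globally Lipschitz $h_\nu$.*

*Proof.* Let $M\ge1$ be a Lipschitz constant for $h$, and choose $\varepsilon$ so that $\vartheta:=\varepsilon T=1/(8M^2)$. Put $\delta=\|\xi\|_\infty$ and $e_j=|v(jT)-v_*|$. Let $m_j$ be the maximum of $|v(t)-v(jT)|$ on $[jT,(j+1)T]$. Then $m_j\le\vartheta(Me_j+Mm_j+\delta)$, so
$$m_j\le2\vartheta(Me_j+\delta)\le(e_j+\delta)/4.$$
Integrate over this interval, and replace $v(t)$ by $v(jT)$ inside $h$ at a cost of at most $\vartheta Mm_j$. This gives
$$e_{j+1}\le(1-\vartheta/2)e_j+\vartheta(Mm_j+\delta)\le(1-\vartheta/4)e_j+2\vartheta\delta.$$
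Hence $e_j\le e^{-j\vartheta/4}e_0+8\delta$, and adding $m_j$ proves the estimate. The last assertion holds because the average of $e^{i\nu t}$ over any interval of length $T$ has modulus at most $2/(|\nu|T)$. ∎

We call the frequencies *nonresonant* if $\mu_i+\mu_j\ne\mu_l$ for all $i,j,l$.

**Theorem 4.5.** *For nonresonant frequencies, $\Gamma_r(R)\le C(1+R)$ with $C$ independent of $R$.*

*Proof.* Let $\Delta$ be the mean of $e^{-St}L_1^\top L_1e^{St}$. It commutes with $S$ and is positive definite by observability. Put $B_r=\Delta^{-1}L_1^\top$. Let $P_R$ be the nearest-point projection onto the ball of radius $R$, which commutes with $e^{St}$. Consider
$$\dot z=Sz+\varepsilon B_r\big(u-L_1z-L_2(P_Rz)^{(2)}\big),\qquad z(0)=0,\qquad\hat x=\Pi(P_Rz).$$
Inside the ball, this is a member of Astolfi's family of ROMs [2]. For $|\omega|\le R$, the variable $v=e^{-St}z$ satisfies the equation of Lemma 4.4 with $v_*=\omega$, $\xi=e^{-St}B_r(u-u_\omega)$ and
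$$h(t,v)=e^{-St}B_r\big[L_1e^{St}v+L_2(e^{St}P_Rv)^{(2)}\big].$$
The first term has mean $v$, and the second has mean zero by nonresonance. So the lemma applies. Since $\Pi\circ P_R$ has Lipschitz constant at most $\|V_1\|+2R\|V_2\|$, (5) gives the gain $\gamma_0+11|B_r|(\|V_1\|+2R\|V_2\|)$. ∎

The next construction turns an embedding of $\mathbb{RP}^r$ into a ROM. It stores the generator state on a cone over the embedded space, and it uses one further state as a register and one as a clock.

**Theorem 4.6.** *There is a robust ROM of order $E(r)+3$.*

*Proof.* Write $E=E(r)$. Let $\phi(t)\in\mathbb R^N$ list the functions $1$, $\cos\nu t$ and $\sin\nu t$ for $i\nu\in\Lambda$, $\nu>0$. Define $M_1$ and $M_2$ by $w_{\tau,a,b}=\phi^\top(\tau M_1b+M_2(a\otimes b))$, and put $c(\omega)=M_1\omega+M_2\omega^{(2)}$. Then
$$u_\omega=\phi^\top c(\omega),\qquad\Pi(e^{St}\omega)=V(t)c(\omega),\qquad V(t)=\int_0^\infty e^{As}B\,\phi(t-s)^\top ds,$$
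and $V(t)$ is bounded.

*Step 1: a cone over projective space.* Define the homogeneous quadratic map $q:\mathbb R^{r+1}\to\mathbb R^{N+1}$ by $q(\tau,a)=(\tau^2,\ \tau M_1a+M_2a^{(2)})$. Its symmetric bilinear form is
$$Q((\tau,a),(\tau',b))=\big(\tau\tau',\ \tfrac12(\tau M_1b+\tau'M_1a)+M_2(a\otimes b)\big).$$
This form does not vanish on any pair of nonzero complex vectors. Indeed, at such a zero we may assume $\tau'=0$ by symmetry, and then $w_{\tau/2,a,b}\equiv0$, contradicting nondegeneracy.

For real $p,p'$ we have
$$q(p)-q(p')=Q(p-p',p+p'),\qquad q(p)+q(p')=Q(p+ip',p-ip'),$$
and the derivative of $q$ at $p$ is $2Q(p,\cdot)$. It follows that $[p]\mapsto q(p)/|q(p)|$ is a smooth embedding of $\mathbb{RP}^r$ onto a set $Y\subset\mathbb S^N$ with $Y\cap(-Y)=\emptyset$.

Choose a smooth embedding $Y\to\mathbb S^E$. Extend it to a smooth even map $\mathbb S^N\to\mathbb R^{E+1}$, and then to a positively homogeneous map $F_0$ of degree one on $\mathbb R^{N+1}$. For unit vectors $y,y'$ and $\rho,\rho'\geq 0$,
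$$|\rho y-\rho'y'|^2=(\rho-\rho')^2+\rho\rho'|y-y'|^2.$$
Apply this identity in both the source and the target. Since a smooth embedding of a compact manifold is bi-Lipschitz, there is a $c_0>0$ such that $|F_0(y)-F_0(y')|\ge2c_0|y-y'|$ for all $y,y'$ in the cone $q(\mathbb R^{r+1})$.

*Step 2: reduction to scalar measurements.* Every smooth even function on a sphere is the cosine transform of a continuous function [23, §3.5]. That is,
$$F_0(y)=\int_{\mathbb S^N}|\langle p,y\rangle|\,\psi(p)\,dp$$
for a continuous $\psi:\mathbb S^N\to\mathbb R^{E+1}$. Partition the sphere into $J$ measurable cells of diameter at most $\eta$. Choose a point $p_j$ in the $j$th cell, and let $g_j$ be the integral of $\psi$ over that cell. Put $F_1(y)=\sum_jg_j|\langle p_j,y\rangle|$.

The derivatives of $F_0$ and $F_1$ are integrals of $\psi$ against $\operatorname{sgn}\langle p,y\rangle\,p^\top$ and $\operatorname{sgn}\langle p_j,y\rangle\,p_j^\top$, respectively. These factors differ by at most $\eta$ outside the band $|\langle p,y\rangle|\le\eta|y|$, and the band has measure $O(\eta)$. Hence $F_1-F_0$ has Lipschitz constant $O(\eta)$. Fix $\eta$ so that this constant is at most $c_0$.

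Write $p_j=(\alpha_j,a_j)\in\mathbb R\times\mathbb R^N$, and set
$$\Phi(c)=F_1(1,c)=\sum_{j=1}^Jg_j\,|\alpha_j+a_j^\top c|.$$
Since $(1,c(\omega))=q(1,\omega)$, we have $|\Phi(c(\omega))-\Phi(c(\omega'))|\ge c_0|c(\omega)-c(\omega')|$. Kirszbraun's theorem gives a globally Lipschitz map $P:\mathbb R^{E+1}\to\mathbb R^N$ with $P(\Phi(c(\omega)))=c(\omega)$ for all $\omega$.

*Step 3: the register.* Extend $\alpha_j,a_j,g_j$ to all $j\ge1$ with period $J$. Let $\chi\ge0$ be smooth and $2$-periodic, with $\chi=0$ on $[1,2]$ and $\int_0^1\chi=1$. For vectors $y_j$ to be chosen, consider on $[2j-2,2j]$ the equations
$$\dot\lambda=\chi(t)\,(-\lambda+\phi\phi^\top y_j),\qquad\dot s=\chi(t)\,(-s+y_j^\top\phi\,u),\tag{13}$$
starting from $\lambda(0)=0$ and $s(0)=0$. The vector $\lambda(t)$ is a fixed function of time, and the scalar $s$ is the register. We have
$$\lambda(2j-1)=e^{-1}\lambda(2j-2)+W_jy_j,\qquad W_j=\int_{2j-2}^{2j-1}e^{-\int_t^{2j-1}\chi}\,\chi\,\phi\phi^\top dt.$$
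The entries of $\phi$ are linearly independent on every interval, so $W_1$ is positive definite. Time shifts act orthogonally on $\phi$, so every $W_j$ is orthogonally similar to $W_1$. We can therefore choose a bounded sequence $y_j$ such that $\lambda(t)=a_j$ on $[2j-1,2j]$, and $\lambda$ is then bounded.

By (13), the difference $d=s-\lambda^\top c(\omega)$ satisfies $\dot d=\chi\,(-d+y_j^\top\phi\,(u-u_\omega))$ and $d(0)=0$. Thus, with $C_1$ independent of $\omega$,
$$|s(t)-\lambda(t)^\top c(\omega)|\le C_1\|u-u_\omega\|_\infty.\tag{14}$$

*Step 4: the ROM.* On $[2j-2,2j]$ let $\Psi(t,s)=2J\chi(t-1)\,g_j|\alpha_j+s|$. For every $c$, the average of $\Psi(t,\lambda(t)^\top c)$ over each interval $[2Jm,2J(m+1)]$ equals $\Phi(c)$. Define
$$h(t,v)=v-\Phi(P(v))+\Psi\big(t,\lambda(t)^\top P(v)\big).$$
This map is uniformly Lipschitz in $v$, and its average over each such interval is exactly $v$. Take
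$$\dot v=\varepsilon[\Psi(t,s)-h(t,v)],\qquad v(0)=0,\qquad\hat x=V(t)P(v).$$
For $v_*=\Phi(c(\omega))$ we have $h(t,v_*)=\Psi(t,\lambda^\top c(\omega))$. By (14), Lemma 4.4 applies with $\|\xi\|_\infty\le C_2\|u-u_\omega\|_\infty$. Moreover,
$$|\hat x-\Pi(e^{St}\omega)|=|V(t)(P(v)-P(v_*))|\le C_3|v-v_*|.$$
None of $\varepsilon,C_2,C_3$ depends on $\omega$. With (5), this gives the gain $\gamma_0+11C_2C_3$ at every amplitude.

Finally, replace $t$ by a clock state with derivative $1$, extending the time-dependent coefficients to $t<0$ by their values at $0$. The states $v$, $s$ and the clock form a ROM of the form (7) of order $E+3$. ∎

### 4.4 The main result

**Theorem 4.7.** *Let $A$ be Hurwitz, let the generator (2) have even order $r\notin\{6,10,12,14\}$, and let the manifold be nondegenerate. Then the least order $k_*$ of a robust ROM satisfies*
$$E(r)\le k_*\le\min\{2r,\ E(r)+3\}.$$
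*In particular, $k_*\ge2r-6\log_2r+5$, and $k_*=2r$ when $r$ is a power of two. If the frequencies are also nonresonant, then for $r\le k<E(r)$ and $R\ge1$, the optimal gain $\Gamma_k(R)$ lies between two positive constant multiples of $R$.*

*Proof.* A robust ROM of order $k$ makes $\Gamma_k$ bounded, so Theorem 4.2 gives $k_*\ge E(r)$. Theorems 4.3 and 4.6 give the upper bound. The numerical statements follow from (6) and (T2), and the last statement follows from Theorems 4.2 and 4.5. ∎

Thus, in the nonresonant case, adding states does not improve the growth rate of the gain until the order has almost doubled. The four excluded values of $r$ come only from (T1). Since $2r-E(r)$ is unbounded, the formula $k_*=2r$ fails in general, even up to an additive constant. The theorem parallels the identification of the motion-planning complexity of $\mathbb{RP}^r$ with its immersion dimension [13].

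## 5 Choosing the signal generator

We now verify nondegeneracy, exhibit generators that avoid the obstruction, and evaluate the bounds at the orders used in [21].

### 5.1 Nondegenerate quadratic generators

**Proposition 5.1.** *Suppose the controllable subspace of $(A,B)$ has dimension at least $N$. Then the manifold is nondegenerate whenever $(L_1,S)$ is observable and $L_2=L_1\otimes L_1$. It is also nondegenerate for all $(L_1,L_2)$ outside a proper algebraic subset.*

*Proof.* If $w_{\tau,a,b}(t)=\sum_{\lambda\in\Lambda}c_\lambda e^{\lambda t}$, then (4) equals $\sum_\lambda c_\lambda(\lambda I-A)^{-1}B$. These $N$ resolvent vectors are linearly independent. Otherwise, clearing denominators would give a nonzero polynomial $p$ of degree less than $N$ with $p(A)B=0$. It therefore suffices to show that $w_{\tau,a,b}\not\equiv0$.

For $L_2=L_1\otimes L_1$,
$$w_{\tau,a,b}(t)=(\tau+L_1e^{St}a)\,(L_1e^{St}b).$$
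By observability and the invertibility of $S$, neither analytic factor vanishes identically. Hence their product does not.

The complex pairs $(L_1,L_2)$ for which some $w_{\tau,a,b}$ vanishes form the projection of an algebraic set along $\mathbb{CP}^r\times\mathbb{CP}^{r-1}$. This projection is algebraic, and it omits the example above. ∎

### 5.2 Generators of odd degree

Definition 3.1 makes sense for any polynomial $\ell$. The invariant manifold is then $\Pi(\omega)=\int_0^\infty e^{As}B\,\ell(e^{-Ss}\omega)\,ds$, and (5) still holds. A dominant odd term keeps $\omega$ and $-\omega$ apart, and for the following class this removes the obstruction.

**Theorem 5.2.** *Let $A$ be Hurwitz and $(L,S)$ observable, with $S$ as in (2). Let $\ell(\omega)=p(L\omega)$, where $p$ is a polynomial with $p(0)=0$ and $p'>0$ on $\mathbb R$. Then there is a robust ROM of order $r$.*

*Proof.* The degree $d$ of $p$ is odd, and $p'(s)\ge c(1+s^{d-1})$ for some $c>0$. Let $\zeta(\omega)$ be the mean of $e^{-St}L^\top p(Le^{St}\omega)$. This polynomial map commutes with $e^{St}$. Its Jacobian satisfies
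$$b^\top\zeta'(\omega)b\ge c\operatorname{mean}\big[(Le^{St}b)^2\big]+c\operatorname{mean}\big[(Le^{St}b)^2(Le^{St}\omega)^{d-1}\big].$$
For nonzero $b$ and $\omega$, each bracket is the square of a nonzero trigonometric polynomial and so has positive mean. Homogeneity and compactness give
$$b^\top\zeta'(\omega)b\ge c'(1+|\omega|^{d-1})|b|^2.$$
Thus $\zeta$ is strongly monotone, hence a diffeomorphism of $\mathbb R^r$. By the chain rule, every polynomial of degree at most $d$ becomes globally Lipschitz after composition with $\zeta^{-1}$. Consider
$$\dot z=Sz+\varepsilon L^\top\big(u-\ell(\zeta^{-1}(z))\big),\qquad z(0)=0,\qquad\hat x=\Pi(\zeta^{-1}(z)).$$
The variable $v=e^{-St}z$ satisfies the equation of Lemma 4.4 with $v_*=\zeta(\omega)$, $\xi=e^{-St}L^\top(u-u_\omega)$ and $h(t,v)=e^{-St}L^\top\ell(e^{St}\zeta^{-1}(v))$. This $h$ has mean $v$ and globally Lipschitz Fourier coefficients. Since $\Pi\circ\zeta^{-1}$ is globally Lipschitz, the lemma and (5) prove robustness. ∎

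The experiments in [21] take all entries of $L_1$ and $L_2$ equal to one, which corresponds to $p(s)=s+s^2$. Continuing this choice to degree three gives $p(s)=s+s^2+s^3$, whose derivative is positive. The cubic generator defines a different class of inputs, generically with more frequencies, and yet $r$ states suffice for it.

### 5.3 Comparison with linear and quadratic manifold methods

Consider the all-ones quadratic generators of [21] and any stable FOM with at least $N$ controllable states. Proposition 5.1 applies, and its proof shows that the manifold spans a space of dimension $N$. Since generator trajectories are recurrent, the range of a linear decoder satisfying (8) must contain this space. Theorem 4.7 then gives the following orders, where the bound $33$ comes from (T3) with $m=9$.

| Generator order | ROM of [21] | Least robust ROM | Linear ROM, generic frequencies |
|---|---|---|---|
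| $16$ (wave example) | $16$ | exactly $32$ | $145$ |
| $20$ (advection example) | $20$ | between $33$ and $40$ | $221$ |

Robustness therefore costs at most a factor of two in order, and most of the saving over linear ROMs remains.

## 6 Conclusions and future directions

Under the hypotheses of Theorem 4.7, the number of states needed for an amplitude-independent error bound on a quadratic manifold is the embedding dimension of $\mathbb{RP}^r$, up to three. When $r$ is a power of two, a bank of $2r$ scalar linear filters with a nonlinear decoder has the least order among all robust nonlinear ROMs.

These results concern order and do not bound running time or conditioning. The decoder of Algorithm 1 solves a nonconvex least-squares problem, and our constants depend on the system and the generator. The ROM of Theorem 4.6 serves to establish sharpness and is not proposed for computation. It remains open to close the gap of three states, to find an efficient robust decoder, and to determine the least order when only a scalar output must be reproduced.
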